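# The complexity of optimal tolls for a continuum of heterogeneous selfish users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, assuming the Exponential Time Hypothesis (ETH), the time needed to compute tolls that induce a minimum latency flow when the users' tradeoffs between latency and money are continuously distributed. Such tolls are known to exist in every multicommodity network, and a linear program finds them for an explicit list of user types. For a continuum of types we show that the complexity is $n^{\Theta(\log n)}$, where $n$ is the size of the network.

The lower bound holds even for very weak approximations. Under ETH, for every fixed $\epsilon>0$, no algorithm running in time $n^{o(\log n)}N^{O(1)}$ on $N$-bit inputs finds constant edge tolls that bring the average latency within a factor $2^{N^{1-\epsilon}}$ of the optimum. No polynomial time algorithm does so unless FPT = W[1]. This is true for one commodity in a planar acyclic network, one fixed triangular distribution of users, and convex increasing latencies with two linear pieces.

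We give a matching algorithm, which comes within a factor $1+2^{-N}$ for any number of commodities, piecewise polynomial distributions, and convex, strictly increasing, piecewise linear latencies. For affine latencies we give a fully polynomial approximation scheme, and show that under ETH its dependence on the accuracy cannot be made subpolynomial.

## 1 Introduction

We study whether the owner of a network can find the tolls that lead selfish users to an optimal flow. Each edge has a latency that grows with its congestion, and the owner posts a constant toll on each edge. Users are infinitesimal. A user with *sensitivity* $\alpha$ picks a path minimizing $\alpha$ times its latency plus its toll. The owner knows the distribution of $\alpha$, must charge everyone alike, and wants the resulting Nash flow to have minimum average latency.

When all users have the same sensitivity, marginal cost tolls solve the problem [2]. Dial [8] treated a continuous distribution of sensitivities under a weighted objective. For average latency, Cole, Dodis, and Roughgarden [7] proved by a fixed point argument that optimal tolls exist for a single commodity, and asked for a constructive proof. Fleischer, Jain, and Mahdian [11] showed that, for any number of commodities, optimal tolls are the dual variables of a linear program; see also [16, 23]. This gives a polynomial time algorithm when the types of users are listed explicitly.

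For a continuous distribution, [11] obtains existence by taking a limit of discrete populations. Marcotte and Zhu [18] give another proof, through a finite-dimensional reformulation. Numerical methods for the Nash flow of a continuous population under given tolls are developed and surveyed by Aguirre, Kleywegt, and Monteiro [1]. We are aware of neither a polynomial time algorithm nor a lower bound for finding the tolls.

One might expect the passage to a continuum to be a technicality: divide the users into many narrow classes, solve the linear program, and accept a small loss. We prove that, under standard assumptions, neither this method nor any other polynomial time method works in general. Let $n$ be the size of the network and $N$ the length of the input. Our main result, Theorem 6.1, says that under ETH no algorithm with running time $n^{o(\log n)}N^{O(1)}$ finds tolls within a factor $2^{N^{1-\epsilon}}$ of optimal. For comparison, charging nothing is within a factor $2^{O(N)}$. The hard instances have one source and one sink in a planar acyclic graph. Their latencies are convex with at most two linear pieces, and their users always have density $2(\alpha-1)$ on $[1,2]$. In these instances the optimal congestion is easy to compute, and nearly perfect tolls exist and take only polynomially many bits to write down.

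The bound is tight. Theorem 3.1 finds tolls within a factor $1+2^{-N}$ in time $n^{O(\log n)}N^{O(1)}$, in any multicommodity network with convex, strictly increasing, piecewise linear latencies and piecewise polynomial distributions. So very poor tolls and almost perfect tolls have the same complexity, up to the constant in the exponent.

The main result uses steep latency functions, and it cannot hold for affine ones. For these we obtain a factor $1+\epsilon$ in time polynomial in $N$ and $1/\epsilon$ (Theorem 3.2). Even here, ETH rules out time $N^{O(1)}(1/\epsilon)^{o(1)}$, already for one commodity with $\alpha$ uniform on $[1,2]$ (Corollary 5.1). All our results concern constant tolls, as in [7, 11]. Large tolls that vary with the congestion can approach the optimum without knowledge of the users [5].

The proof of the lower bound has three steps. First, we build a network with reference tolls in which the users search for a clique, each testing the candidate encoded by the digits of her sensitivity. The idea of letting a shortest path read the digits of a parameter comes from the lower bounds on the number of parametric shortest paths due to Carstensen [6] and Mulmuley and Shah [19]. Gajjar and Radhakrishnan [12] made that construction planar. We give a self-contained variant that controls every path at every value of the parameter.

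This step shows only that the effect of certain tolls is hard to predict. A toll algorithm does not have to predict anything, and it is free to choose other tolls. In the second step we show that accurate tolls for polynomially many target flows nevertheless reveal what the users would do under the reference tolls. Bhaskar et al. [3] use the ellipsoid method to obtain tolls from observed equilibria of homogeneous users. We go in the opposite direction, combining the cuts of an ellipsoid run as in [20, 21].

The third step turns any approximation guarantee into accuracy. We replace each edge by a Braess network [4] in which almost all traffic uses fast edges filled to capacity. A small error in the tolls for the remaining users then creates a queue that delays a large part of the population.

## 2 Problem Statement and Preliminaries

In this section we recall the continuous model of [11], fix the form of the input, and state the known results that we use.

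**The continuous model.** We are given a directed graph $(V,E)$, with $m=|E|$ and *size* $n=|V|+|E|$. Commodity $i$ has a source, a distinct sink, and a demand $d_i>0$, where $\sum_i d_i=1$. Its agents are the points $a\in[0,d_i]$, and their sensitivities are given by a nondecreasing function $\alpha(a)$ with values in $[\alpha_{\min},\alpha_{\max}]$, $\alpha_{\min}>0$. An integral without limits ranges over the agents of all commodities. We ignore sets of agents of measure zero.

A *flow* $f$ measurably assigns to each agent a path $f(a)$ from her source to her sink. Its *congestion* is the vector $h$, where $h_e$ is the measure of the agents using $e$. Edge $e$ has a latency function $l_e$, and the average latency is
$$C(h)=\sum_e h_e\,l_e(h_e).$$
Let OPT be its minimum. For a vector $v\in\mathbb R^E$ and a path $P$, write $v(P)=\sum_{e\in P}v_e$.

**Tolls and regret.** Given edge latencies $\ell$ and tolls $\tau$, the cost of $P$ to agent $a$ is $\alpha(a)\ell(P)+\tau(P)$. Her *regret* on $P$ is this cost minus the cost of her cheapest path. A flow with congestion $h$ is a *Nash flow* for $\tau$ if all regrets are zero when $\ell_e=l_e(h_e)$. A Nash flow always exists [22, 7]. Tolls are *$R$-optimal* if every Nash flow for them has average latency at most $R\cdot\mathrm{OPT}$. Our algorithms return nonnegative tolls. Our lower bounds hold even if negative tolls are allowed.

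**The input.** Latency functions are nonnegative, convex, strictly increasing and piecewise linear. The distribution of sensitivities in each commodity consists of finitely many atoms and a piecewise polynomial density, given by lists of coefficients. All data are rational, and $N$ is their total length. Since $C$ is a separable, strictly convex, piecewise quadratic function, the optimal congestion is unique and is found in polynomial time by convex quadratic programming [17].

The lower bounds use one commodity and one of two fixed distributions on $[1,2]$: the *uniform* distribution, $\alpha(a)=1+a$, and the *triangular* distribution, $\alpha(a)=1+\sqrt a$.

**Existence of tolls.** Let $l_{\max}=\max_e l_e(1)$.

FACT 2.1 ([11], Sections 3–5). *There are tolls in $[0,T]^E$, with $T=m\cdot m!\,\alpha_{\max}l_{\max}$, for which some Nash flow has the optimal congestion. If the distributions consist only of atoms, nonnegative tolls inducing the optimal congestion can be computed in polynomial time.*

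The value of $T$ comes from the proof of Theorem 4.1 of [11], since the inverse of a nonsingular $m\times m$ matrix over $\{0,\pm1\}$ has entries of absolute value at most $(m-1)!$.

**Parametric shortest paths.** The following bound is due to Gusfield [14] (see [6, 12]), and the algorithm to Eisner and Severance [10].

FACT 2.2. *For rational $\ell,\tau\ge0$, the distance between two vertices under the lengths $\alpha\ell+\tau$ is a piecewise linear function of $\alpha\in[\alpha_{\min},\alpha_{\max}]$ with $n^{O(\log n)}$ pieces. The pieces, with a shortest path for each, can be computed in polynomial time per piece.*

The bound is often stated for acyclic graphs. A graph with nonnegative lengths can be unrolled into an acyclic one of size $O(n^2)$.

**The ellipsoid method.** We need two standard forms of the method [13]. In both, the number of queries and their lengths are polynomial in the dimension and the lengths of the numerical parameters. The remaining work is polynomial in these and in the lengths of the answers.

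FACT 2.3. *(a) A concave function on $[0,T]^d$, given by an oracle returning its value and a supergradient in $[-1,1]^d$, can be maximized to within any additive error $\eta>0$.*

*(b) Suppose an oracle answers each rational $g\in\mathbb R^d$ with a cut $c\cdot(x-g)\le0$, where $c\neq0$. For any $v>0$, the queries can be chosen so that the points of $[0,1]^d$ satisfying all the returned cuts have volume less than $v$.*

**Complexity assumptions.** Algorithms are deterministic. We reduce from the problem of deciding whether a graph $\Gamma$ on $q$ vertices has a clique of size $k$.

FACT 2.4. *Unless* FPT = W[1]*, this problem cannot be solved in time $2^{O(k)}q^{O(1)}$ [9]. Under ETH, its instances with $q\le k3^k$ cannot be solved in time $2^{o(k^2)}$.*

For the second statement, recall that under ETH, 3-coloring a graph on $k^2$ vertices cannot be done in time $2^{o(k^2)}$ [15]. Split the vertices into $k$ groups of size $k$. Take the proper colorings of the groups as the vertices of $\Gamma$, and join compatible colorings of different groups.

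## 3 Computation of optimal tolls in the continuous model

In this section we prove the upper bounds. Let $g$ be the optimal congestion and let $\ell_e=l_e(g_e)$. We first show that it is enough to make an optimal flow have small regret.

LEMMA 3.1. *Let $f$ be a flow with congestion $g$, and let $r(a)$ be the regret of agent $a$ on $f(a)$ with respect to $(\ell,\tau)$. The congestion $h$ of any Nash flow for $\tau$ satisfies*
$$\sum_e\big(l_e(h_e)-l_e(g_e)\big)(h_e-g_e)\le\int \frac{r(a)}{\alpha(a)}\,da .$$

*Proof.* Let $\ell'_e=l_e(h_e)$. Consider an agent with sensitivity $\alpha$ who uses $P$ in $f$ and $P'$ in the Nash flow. Then
$$\alpha\ell(P)+\tau(P)\le\alpha\ell(P')+\tau(P')+r(a),\qquad \alpha\ell'(P')+\tau(P')\le\alpha\ell'(P)+\tau(P).$$
Adding gives $(\ell'-\ell)(P')-(\ell'-\ell)(P)\le r(a)/\alpha$. Now integrate over the agents. □

THEOREM 3.1. *For every input as in Section 2, $(1+\epsilon)$-optimal tolls can be computed in time $n^{O(\log n)}\,(N+\log(1/\epsilon))^{O(1)}$.*

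*Proof.* Consider the concave function
$$D(\tau)=\int\min_P\big(\alpha(a)\ell(P)+\tau(P)\big)\,da-g\cdot\tau ,$$
where $P$ ranges over the paths available to $a$. This is the continuous form of the dual objective of [11]. Let $\tau^*$ and $f$ be the tolls and the Nash flow of Fact 2.1. The total regret of $f$ with respect to $(\ell,\tau)$ is
$$\int\alpha(a)\ell(f(a))\,da-D(\tau),$$
and it vanishes at $\tau^*$. So if $\tau$ maximizes $D$ over $[0,T]^E$ to within $\eta$, the total regret is at most $\eta$.

Let $a_{\min}$ and $a_{\max}$ be the smallest and largest slopes of the latency functions. By Lemma 3.1, the congestion $h$ of any Nash flow for such a $\tau$ satisfies $\|h-g\|_2^2\le\eta/(\alpha_{\min}a_{\min})$. Also
$$C(h)-C(g)\le m(l_{\max}+a_{\max})\|h-g\|_2,\qquad \mathrm{OPT}\ge a_{\min}/m.$$
Hence some $\eta$ of length polynomial in $N+\log(1/\epsilon)$ makes $\tau$ $(1+\epsilon)$-optimal.

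For a given $\tau$, Fact 2.2 divides the sensitivities of each commodity into $n^{O(\log n)}$ intervals with a common cheapest path. Integrating over these intervals gives $D(\tau)$ exactly. It also gives the congestion $x$ of these paths, and $x-g$ is a supergradient of $D$ at $\tau$. The theorem follows from Fact 2.3(a). □

For affine latencies, a discrete approximation of the population is enough, after a small change in the tolls.

THEOREM 3.2. *If all latencies are of the form $l_e(z)=a_ez+b_e$ with $a_e>0$ and $b_e\ge0$, then $(1+\epsilon)$-optimal tolls can be computed in time polynomial in $N$ and $1/\epsilon$.*

*Proof.* Round each sensitivity $\alpha$ down to a number $\tilde\alpha$ of the form $\alpha_{\min}(1+\epsilon)^j$. By Fact 2.1 we can compute tolls for which the rounded population has a Nash flow $f$ with congestion $g$.

Let $\mu_e=2a_eg_e+b_e$. Since $g$ is optimal, $f$ uses only paths that are shortest under $\mu$. Add to the tolls a multiple of $\mu$ so large that, at any congestion, each agent prefers every $\mu$-shortest path to every other path. A multiplier of polynomial length suffices. The flow $f$ is still a Nash flow of the rounded population.

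Under her true sensitivity, agent $a$ has regret at most $(\alpha-\tilde\alpha)\ell(f(a))\le\epsilon\alpha\,\ell(f(a))$. Let $h$ be the congestion of a true Nash flow. Lemma 3.1 gives $\sum_ea_e(h_e-g_e)^2\le\epsilon\,\mathrm{OPT}$. Both flows use only $\mu$-shortest paths, so $\mu\cdot h=\mu\cdot g$. Therefore
$$C(h)-C(g)=\mu\cdot(h-g)+\sum_ea_e(h_e-g_e)^2\le\epsilon\,\mathrm{OPT}.\qquad\square$$

## 4 A network whose users search for a clique

In this section we construct the network on which the lower bounds rest. The sensitivity of an agent will be read as a number $\lambda$ with $k$ digits. Her cheapest path crosses a grid, repeatedly climbing or descending by one of these digits. In this way its height passes through the sum of every subset of the digits.

**The grid.** Fix integers $k\ge2$, $Q\ge1$ and $B\ge2^{k+6}kQ^2$. For $1\le j\le k$ and $r\in\mathbb R^k$, put
$$s_j=B^{k-j},\qquad w_j=2^{j-k},\qquad p(r)=\sum_js_jr_j .$$

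Let $S_0=\emptyset,S_1,\dots,S_{2^k-1}$ list the subsets of $\{1,\dots,k\}$ in reflected Gray code order. That is, *step* $t$ obtains $S_t$ from $S_{t-1}$ by inserting or deleting the element $j(t)$, where $2^{j(t)-1}$ is the largest power of two dividing $t$. We call $j(t)$ the *level* of the step. Let $\sigma_t=1$ for an insertion and $\sigma_t=-1$ for a deletion. There are $1/w_j$ steps of level $j$. For $0<u<2^{j(t)-1}$, the steps $t-u$ and $t+u$ have the same level and opposite signs; this is the reflection property of the code.

The grid $H(Q)$ has columns $0,\dots,(2^k-1)Q$, each with vertices at heights $0,\dots,kQ$. Step $t$ occupies the $Q$ gaps between columns $(t-1)Q$ and $tQ$. Across each of these gaps, a vertex at height $z$ has a *horizontal* edge to height $z$, and a *diagonal* edge to height $z+\sigma_t$ if that height exists. The source is at height $0$ in column $0$. Every vertex of the last column has an edge to a sink. This graph is planar and acyclic, with source and sink on the outer face.

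For a source-sink path $P$, let $z_t$ be its height in column $tQ$, and let $b_t=\sigma_t(z_t-z_{t-1})$ be its number of diagonal edges in step $t$. Define
$$Y_t=\sigma_t(z_t^2-z_{t-1}^2)=b_t(z_t+z_{t-1}),\qquad X_{t,i}=\sigma_t\big(Y_{t+2^{i-1}}-Y_{t-2^{i-1}}\big)\quad\text{for } i<j(t).$$
Since $0\le Y_t\le 2kQ^2$, we have $|X_{t,i}|\le2kQ^2$.

**The weights.** Each edge gets two weights $x_e$ and $y_e$. A diagonal edge in the $u$th gap of a step of level $j$ starts with $x_e=w_js_j$ and $y_e=w_js_j^2(2u-1)$. All other edges start with zero weights. Next, the expression
$$\sum_tw_{j(t)}s_{j(t)}\sum_{i<j(t)}s_iX_{t,i}$$
has the form $\sum_t\gamma_tz_t^2$, with coefficients that do not depend on $P$. For each $t\geq1$ and each $z$, we add $\gamma_tz^2$ to $y_e$ on the edges entering height $z$ of column $tQ$.

Let $F_P(\lambda)=\lambda^2-2\lambda x(P)+y(P)$. The first $b$ odd numbers sum to $b^2$, so
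$$F_P(\lambda)\ \ge\ \lambda^2+\sum_tw_{j(t)}s_{j(t)}\Big(s_{j(t)}b_t^2-2\lambda b_t+\sum_{i<j(t)}s_iX_{t,i}\Big).\tag{4.1}$$
Equality holds if $P$ takes its diagonal edges first in every step. Otherwise the left side is larger by at least $2$, because $w_js_j^2\ge1$.

For $r\in\{0,\dots,Q\}^k$, the *canonical path* $P_r$ takes $r_{j(t)}$ diagonal edges at the start of each step $t$, followed by horizontal edges. Its heights are $z_t=\sum_{i\in S_t}r_i$. We compare all other paths with the function
$$W(\lambda)=\min\Big\{(\lambda-p(r))^2:\ r\in\{0,\tfrac12,1,\dots,Q\}^k\Big\},$$
in which half-integer digits are allowed.

LEMMA 4.1. *For every real $\lambda$ we have $F_{P_r}(\lambda)=(\lambda-p(r))^2$, and $F_P(\lambda)\ge W(\lambda)+1$ for every path $P$ that is not canonical.*

*Proof.* Call level $i$ *consistent* for $P$ if $b_t$ has a common value $r_i$ on all steps of that level. We claim that
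$$X_{t,i}=2b_tr_i\quad\text{whenever levels }1,\dots,i\text{ are consistent and } i<j(t).\tag{4.2}$$
For $0<u\le2^{i-1}$, the steps $t\pm u$ have the same level, which is at most $i$, and opposite signs. By induction on $u$, we get $z_{t+u}-z_{t-1-u}=\sigma_tb_t$ for $0\le u\le2^{i-1}$. For $u=2^{i-1}$ this gives
$$Y_{t+u}-Y_{t-u}=r_i\big[(z_{t+u}-z_{t-1-u})+(z_{t+u-1}-z_{t-u})\big]=2r_i\sigma_tb_t,$$
which proves (4.2).

Suppose all levels are consistent. By (4.2), the right side of (4.1) equals
$$\lambda^2+\sum_j\Big(s_j^2r_j^2-2\lambda s_jr_j+2s_jr_j\sum_{i<j}s_ir_i\Big)=(\lambda-p(r))^2 .$$
If $P$ is canonical, this is $F_P(\lambda)$. If not, then $F_P(\lambda)\ge(\lambda-p(r))^2+2\geq W(\lambda)+1$.

Now let $j$ be the first inconsistent level. Level $k$ has only one step, so $j<k$. Put $s=s_j$ and $\mu=\lambda-\sum_{i<j}s_ir_i$. Let $\bar b$ and $v$ be the mean and variance of $b_t$ over the steps of level $j$. These are $1/w_j\geq 2$ integers in $[0,Q]$, not all equal. Writing $\{\cdot\}$ for the fractional part, we therefore have
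$$v\ge w_j(1-w_j)\ge2^{-k},\qquad v\ge\{\bar b\}(1-\{\bar b\}),\qquad \bar b\le Q-w_j .\tag{4.3}$$

Apply (4.2) to all terms of (4.1) with $i<j$. Together with $\lambda^2$, the steps of level at most $j$ contribute $(\mu-s\bar b)^2+s^2v$. A step of level $j'>j$ contributes
$$w_{j'}s_{j'}\Big(s_{j'}b_t^2-2\mu b_t+\sum_{j\le i<j'}s_iX_{t,i}\Big).$$
We have $\sum_{j'>j}s_{j'}\le2s/B$ and $\sum_{i\ge j}s_i\le2s$. So these steps together contribute at least $-2\mu s\theta-8kQ^2s^2/B$, where
$$\theta=\frac1s\sum_{t:\,j(t)>j}w_{j(t)}s_{j(t)}b_t\in[0,2Q/B].$$
Put $\xi=\bar b+\theta$. Then $0\le\xi<Q$ by (4.3). Completing the square,
$$F_P(\lambda)\ge(\mu-s\xi)^2+s^2\big(v-2\bar b\theta-\theta^2-8kQ^2/B\big).\tag{4.4}$$

Let $\xi_0\le\xi<\xi_1$ be consecutive multiples of $\frac12$, and define $\psi(\xi)=(\xi-\xi_0)(\xi_1-\xi)$. The vectors $(r_1,\dots,r_{j-1},\xi_0,0,\dots,0)$ and $(r_1,\dots,r_{j-1},\xi_1,0,\dots,0)$ both occur in the definition of $W$. Averaging their two terms with the weights that give mean $\xi$,
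$$W(\lambda)\le(\mu-s\xi)^2+s^2\psi(\xi).\tag{4.5}$$
The function $\psi$ is $\frac12$-Lipschitz and satisfies $\psi(z)\le\frac12\{z\}(1-\{z\})$. So $\psi(\xi)\le(v+\theta)/2$ by (4.3). Subtracting (4.5) from (4.4),
$$F_P(\lambda)-W(\lambda)\ge s^2\Big(\frac v2-\theta\big(2Q+\theta+\tfrac12\big)-\frac{8kQ^2}B\Big)\ge s^2\Big(2^{-k-1}-\frac{16kQ^2}{B}\Big)\ge B^22^{-k-2}\ge1.\quad\square$$

Call an acyclic single commodity network *layered* if every edge lies on a source-sink path and all such paths have the same number $L$ of edges. The edges then fall into $L$ layers, and each path uses one edge from each layer.

THEOREM 4.1. *Given a graph $\Gamma$ on $q$ vertices and $k\ge2$, in time $2^{O(k)}q^{O(1)}$ one can either conclude that $\Gamma$ has no $k$-clique, or compute a planar layered network $H$, an edge $e^*$, vectors $\ell\in[2,3]^E$ and $\tau^0\in[0,2]^E$, and a number $\delta\in(0,1)$, such that the following hold with respect to $(\ell,\tau^0)$.*

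1. *If $\Gamma$ has no $k$-clique, every agent with sensitivity in $[1,2]$ has regret at least $\delta$ on every path through $e^*$.*
2. *If $\Gamma$ has a $k$-clique, there is a subinterval of $[1,2]$ of length $\delta$ whose agents have regret at least $\delta$ on every path avoiding $e^*$.*

*The size of $H$ is at least $\max(2^k,q)$, and all the numbers have $O(k^2+k\log q)$ bits.*

*Proof.* Give vertex $u\in\{1,\dots,q\}$ the code $c_u=u+(2q+1)u^2$. This is a standard Sidon set: the sum $c_u+c_v$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Let $Q=c_q$ and $B=2^{k+8}kQ^2$, so that Lemma 4.1 applies to both $H(Q)$ and $H(2Q)$. Below, $W$ is the function belonging to $H(Q)$.

Obtain $H_1$ from $H(Q)$ by deleting vertices. If $|S_t|=1$, keep in column $tQ$ only the heights $c_u$. If $|S_t|=2$, keep only the heights $c_u+c_v$ with $uv$ an edge of $\Gamma$. A canonical path $P_r$ survives exactly when $r$ lists the codes of a $k$-clique. If no source-sink path survives, we conclude that there is no clique.

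Let $H_2$ be $H(2Q)$ with its weights $x$ divided by $2$ and its weights $y$ divided by $4$. This replaces $F_P(\lambda)$ by $F_P(2\lambda)/4$. By Lemma 4.1, the minimum of $F_P(\lambda)$ over the paths of $H_2$ lies between $0$ and $W(\lambda)$.

To form $H$, identify the two sinks and add a new source. Join it to the source of $H_2$ by one edge with $x_e=0$ and $y_e=\frac12$. Join it to the source of $H_1$ by a path of edges of weight zero, of such length that all source-sink paths have the same number of edges. The first edge of this path is $e^*$. Remove all edges and vertices that lie on no source-sink path.

For each $\lambda$, the minimum of $F_P(\lambda)$ over paths avoiding $e^*$ now lies in $[\frac12,W(\lambda)+\frac12]$. If there is no clique, every path through $e^*$ has $F_P(\lambda)\ge W(\lambda)+1$. If $r$ encodes a clique, some path through $e^*$ has $F_P(\lambda)\le\frac14$ for all $\lambda\in[p(r),p(r)+\frac12]$. This interval lies in $[0,\Lambda]$, where $\Lambda=B^k$.

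Finally, let $M$ be the largest of $1$ and the numbers $|x_e|,|y_e|$. Put $\kappa=1/(4\Lambda M)$ and
$$\ell_e=3-2\kappa\Lambda x_e,\qquad\tau^0_e=1+\kappa(y_e+2\Lambda x_e).$$
These lie in the stated ranges, since $x_e\ge0$. With $\lambda=\Lambda(\alpha-1)$ we have
$$\alpha\ell_e+\tau_e^0=3\alpha+1+\kappa(y_e-2\lambda x_e).$$
As $H$ is layered, the cost of $P$ is $\kappa F_P(\lambda)$ plus a term independent of $P$. Both claims follow with $\delta=\kappa/4\le1/(2\Lambda)$. □

## 5 From accurate tolls to cliques

In this section we show that tolls for other flows reveal whether anyone uses $e^*$ under $\tau^0$. Fix the output of Theorem 4.1, with $m$ edges and $L$ layers, and fix either the uniform or the triangular distribution. Let $X$ be the polytope of unit source-sink flows in $H$. Its points are exactly the congestions of flows.

DEFINITION 1. *A vector $\tau\in\mathbb R^E$ is a $\zeta$-calibration of $g\in X$ if there is a flow $f$ whose congestion is within $\zeta$ of $g$ on every edge, and in which every agent has regret at most $\zeta$ with respect to $(\ell,\tau)$. We call $f$ a witness.*

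The reduction will see only $\tau$, and never the witness. For a flow $f$, let
$$J(f)=\int\big(\alpha(a)\ell(f(a))+\tau^0(f(a))\big)\,da\ \in[0,8L].$$
Then $J(f)-\min J$ is the total regret of $f$ with respect to $(\ell,\tau^0)$. The next lemma says that a calibration gives an approximate subgradient for the problem of minimizing $J$. It needs no bound on the size of the tolls.

LEMMA 5.1. *Let $g\in X$ have all entries at least $\rho$, and let $0<\zeta\le\rho/2$. Let $\tau$ be a $\zeta$-calibration of $g$ with witness $f$, and put $c=\tau^0-\tau$. Then for every flow $f'$ with congestion $x$,*
$$J(f)-J(f')\le c\cdot(g-x)+19L\zeta/\rho .$$

*Proof.* Let $h$ be the congestion of $f$. Under $(\ell,\tau)$, each agent pays at most $\zeta$ more on $f(a)$ than on $f'(a)$. Integrating gives
$$J(f)-J(f')\le c\cdot(h-x)+\zeta.\tag{5.1}$$
In particular $c\cdot(x-h)\le9L$ for every $x\in X$. The point $g+(\rho/\zeta)(h-g)$ is a nonnegative unit flow, so it lies in $X$. Substituting it for $x$ gives $(\rho/\zeta-1)\,c\cdot(h-g)\le9L$, and so $c\cdot(h-g)\le18L\zeta/\rho$. Combine this with (5.1). □

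THEOREM 5.1. *One can compute $\rho,\zeta\in(0,1)$ with $O(k^2+k\log q)$ bits, and decide whether $\Gamma$ has a $k$-clique, using $\zeta$-calibrations of adaptively chosen points of $X$ whose entries are all at least $\rho$. The number and lengths of these points are polynomial in the size of $H$. The remaining work is polynomial in this size and the lengths of the calibrations.*

*Proof.* Put
$$\eta=\frac{\delta^3}{20},\qquad\beta=\frac{\eta}{36L},\qquad\rho=\frac\beta m,\qquad\zeta=\frac{\eta\rho}{19L}.$$
The error term in Lemma 5.1 is then $\eta$. Averaging $m$ paths, one through each edge, gives a point $u\in X$ with all entries at least $1/m$. So the affine hull of $X$ is defined by the flow conservation equations. As coordinates on it we use the flows on the $d$ edges outside a spanning tree. In these coordinates $X$ is a full-dimensional polytope in $[0,1]^d$ with integer vertices, so its volume is at least $1/d!$.

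Run the method of Fact 2.3(b) with $v=\beta^d/d!$, answering a query $g$ as follows. If some $g_e<\rho$, return the cut $x_e\ge g_e$. This cut is nontrivial because $u_e>g_e$. Otherwise $g\in X$. Obtain a calibration $\tau$, put $c=\tau^0-\tau$, and return the cut $c\cdot(x-g)\le0$. If $c\cdot x$ is constant on $X$, stop instead.

Let $g^t$, $c^t$ and $f^t$ denote the calibrated points, their vectors $c$, and their witnesses. By Lemma 5.1, $c^t\cdot(x-g^t)\le9L$ for all $x\in X$. We claim that
$$\text{for every }x\in X\text{ there is a }t\text{ with }c^t\cdot(g^t-x)<\eta.\tag{5.2}$$
This is clear if we stopped early. Otherwise, suppose it fails for $x$. For any $x'\in X$, consider $x''=(1-2\beta)x+\beta u+\beta x'\in X$. Its entries are at least $\rho$, so it satisfies the cuts of the first kind. It also satisfies the others, since
$$c^t\cdot(x''-g^t)\le-(1-2\beta)\eta+18L\beta\le0 .$$
The points $x''$ form a translate of $\beta X$, of volume at least $v$. This contradicts Fact 2.3(b) and proves (5.2).

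By (5.2) and the minimax theorem, there are weights $\theta_t\ge0$ summing to one with
$$\sum_t\theta_t\,c^t\cdot(g^t-x)\le\eta\quad\text{for all }x\in X.$$
We can find them by linear programming. Apply Lemma 5.1 with $f'$ a minimizer of $J$, and average:
$$\sum_t\theta_t\big(J(f^t)-\min J\big)\le2\eta=\delta^3/10.\tag{5.3}$$

Let $\bar h$ be the $\theta$-weighted average of the congestions of the witnesses on $e^*$. If there is no clique, Theorem 4.1 shows that the left side of (5.3) is at least $\delta\bar h$. Hence $\bar h\le\delta^2/10$. If there is a clique, the interval in Theorem 4.1 contains agents of measure at least $\delta^2$ under either distribution. The left side of (5.3) is then at least $\delta(\delta^2-\bar h)$, so $\bar h\ge9\delta^2/10$.

The number $\sum_t\theta_tg^t_{e^*}$ is known to us and is within $\zeta\le\delta^2/20$ of $\bar h$. Comparing it with $\delta^2/2$ decides the instance. □

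Every positive point of $X$ is the optimal congestion for suitable affine latencies. This gives our first lower bound.

COROLLARY 5.1. *Consider planar acyclic single commodity networks with strictly increasing affine latencies and the uniform distribution. Under ETH, $(1+\epsilon)$-optimal tolls cannot be computed in time $N^{O(1)}(1/\epsilon)^{o(1)}$, nor in time $n^{o(\log n)}(N+\log(1/\epsilon))^{O(1)}$. Unless* FPT = W[1]*, they cannot be computed in time polynomial in $N+\log(1/\epsilon)$.*

*Proof.* To calibrate a point $g$ requested by Theorem 5.1, give $H$ the latencies
$$l_e(z)=\ell_e+a_e(z-g_e),\qquad a_e=(4-\ell_e)/g_e\in[1,2/\rho].$$
Then $l_e(0)=2\ell_e-4\ge0$, and the derivative of $z\,l_e(z)$ at $g_e$ is $4$. Since $\sum_eh_e=L$ for all $h\in X$,
$$C(h)=C(g)+\sum_ea_e(h_e-g_e)^2,\qquad \mathrm{OPT}=C(g)\le3L .$$

Let $\epsilon=\rho\zeta^2/(96L^3)$, and let $h$ be the congestion of a Nash flow for $(1+\epsilon)$-optimal tolls $\tau$. Then $a_e^2(h_e-g_e)^2\le(2/\rho)\cdot3L\epsilon=(\zeta/4L)^2$. So both $|h_e-g_e|$ and $|l_e(h_e)-\ell_e|$ are at most $\zeta/(4L)$. Replacing the actual latencies by $\ell$ changes the cost of any path by at most $\zeta/2$. Thus $\tau$ is a $\zeta$-calibration of $g$.

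Here $n$ and $N$ are $2^{O(k)}q^{O(1)}$, and $\log(1/\epsilon)=O(k^2+k\log q)$. By Theorem 5.1, a polynomial time algorithm would decide the clique problem in time $2^{O(k)}q^{O(1)}$. Either of the other two algorithms would decide it in time $2^{o(k^2)}$ when $q\le k3^k$. Now apply Fact 2.4. □

## 6 Hardness of approximately optimal tolls

In this section we show that $R$-optimal tolls give calibrations, however large $R$ is. We use the triangular distribution. Let $H$, $\ell$, $\rho$ and $\zeta$ be as in Section 5, let $g\in X$ have all entries at least $\rho$, and let $R\ge1$. Put
$$A=\frac{100L}{\zeta^2},\qquad\sigma=\frac{\rho^2\zeta}{200RLA},\qquad\nu=\sigma^2,\qquad\gamma=\frac\sigma{5A},\qquad K=\frac{32mRLA}{\gamma\rho^2}.$$

**The network $G$.** Replace each edge $e=(u,v)$ of $H$ by two new vertices $e',e''$ and five edges: four *outer* edges and a *bridge* $(e',e'')$. Each new edge has a target flow $c$ and a latency, as follows.

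| edges | target $c$ | latency at flow $z$ |
|---|---|---|
| $(u,e')$ and $(e'',v)$ | $(1+\nu)g_e/2$ | $\nu z+K\max(0,z-c)$ |
| $(u,e'')$ and $(e',v)$ | $(1-\nu)g_e/2$ | $\nu z+K\max(0,z-c)$ |
| $(e',e'')$ | $\nu g_e$ | $A+\ell_e+z$ |

The network $G$ is planar and acyclic, and the targets form a unit flow. A path of $G$ uses at most $L$ bridges. Each path $P$ of $H$ has a unique *lift* to $G$ that uses $L$ bridges, obtained by replacing every edge $e=(u,v)$ by $u,e',e'',v$.

The idea of the next lemma is that the outer edges carry almost all of the traffic, so $R$-optimal tolls can allow almost no delay on them. This fixes the flow on the bridges. The least sensitive agents then take the bridges, and among themselves they face a scaled copy of the problem on $H$.

LEMMA 6.1. *Suppose we are given $R$-optimal tolls for $G$, and let $t_e$ be their sum along $u,e',e'',v$. Then*
$$\tau_e=\frac{t_e+(1-\sigma)\ell_e}{\sigma}$$
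*is a $\zeta$-calibration of $g$.*

*Proof.* Let $f$ be a Nash flow for the given tolls, with congestion $h$. Write $\mathrm{lat}(P)$ for the latency of a path of $G$ at this congestion.

*Step 1: the congestion is close to the target.* The target flow has average latency at most $\nu L(A+4)+2\nu L\le2LA\nu$. Therefore
$$C(h)\le\Delta:=2RLA\nu .$$
Each outer edge has target at least $\rho/4$, so it exceeds its target by at most $4\Delta/(\rho K)$.

As $e$ ranges over a layer of $H$, the edges $(u,e')$ and $(u,e'')$ form a cut that every path crosses exactly once. The same is true of the edges $(e',v)$ and $(e'',v)$. Such a cut has at most $2m$ edges, and both $h$ and the targets sum to one on it. So every outer edge is within $8m\Delta/(\rho K)$ of its target. By flow conservation, every bridge is within $16m\Delta/(\rho K)=\gamma\nu\rho$ of its target. In particular,
$$(1-\gamma)\nu g_e\le h_{(e',e'')}\le(1+\gamma)\nu g_e,\tag{6.1}$$
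and every outer edge carries at least $\rho/8$.

It follows that the latencies of all outer edges sum to at most $8\Delta/\rho$. Hence every path $P$ of $G$ satisfies
$$0\le\mathrm{lat}(P)-\sum_{e:\,(e',e'')\in P}(A+\ell_e)\le\frac{8\Delta}\rho+2L\nu\le\frac{18RLA\sigma^2}{\rho}\le\omega,\qquad\text{where }\omega:=\frac{\sigma\rho\zeta}{11}.\tag{6.2}$$

*Step 2: almost all agents in $[0,\nu]$ use lifts.* We compare $f$ with a reassignment that has exactly the same congestion, so that the unknown tolls cancel. The reassignment must move only a small amount of traffic.

Let $U$ consist of the agents in $[0,\nu]$ and all agents who use a bridge. By (6.1), $U$ has measure at most $3L\nu$. Give weight $1$ to the agents in $U$ and weight $8\nu/\rho\le1$ to all others. The total weight is some $M\le11L\nu/\rho$. Let $h'$ be the weighted congestion. It equals $h$ on the bridges, and it is at least $(8\nu/\rho)(\rho/8)=\nu$ on every outer edge.

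Decompose $\nu g$ into paths of $H$, and assign the agents in $[0,\nu]$ to the lifts of these paths. Call this assignment $f^\circ$ and its congestion $h^\circ$. By (6.1),
$$h''=h'-(1-\gamma)h^\circ$$
is a nonnegative source-sink flow of value $M-(1-\gamma)\nu$, and its total flow on bridges is at most $2\gamma\nu L$. Move weight $1-\gamma$ of each agent $a\in[0,\nu]$ to $f^\circ(a)$. Spread all the remaining weight proportionally over a path decomposition of $h''$. The weighted congestion is again $h'$.

Since $f$ is a Nash flow, no agent is moved to a cheaper path. The weighted total toll is unchanged, so the weighted integral of $\alpha\cdot\mathrm{lat}$ does not decrease. The weighted total latency is also unchanged. So the weighted integral of $\varphi\cdot\mathrm{lat}$ does not decrease either, where
$$\varphi(a)=\alpha(a)-1-\sigma=\sqrt a-\sigma .$$
Note that $-\sigma\le\varphi\le0$ on $[0,\nu]$, and $0\le\varphi\le1$ elsewhere.

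Let $b(a)$ be the number of bridges on $f(a)$. By (6.2), $\mathrm{lat}(f(a))\le Ab(a)+4L$. So before the move the integral is at least
$$-A\int_0^\nu|\varphi(a)|\,b(a)\,da-4L\sigma\nu .$$
After the move, the weight placed on $h''$ contributes at most the total latency of $h''$. By (6.2), the integral is then at most
$$-(1-\gamma)AL\int_0^\nu|\varphi(a)|\,da+2\gamma\nu L(A+3)+M\omega .$$
Comparing the two bounds,
$$A\int_0^\nu|\varphi(a)|\,(L-b(a))\,da\le4L\sigma\nu+5\gamma\nu LA+M\omega\le6L\sigma\nu.\tag{6.3}$$

Write $a=\nu a'$ with $a'\in[0,1]$. Call $a'$ *exceptional* if $b(\nu a')<L$, and let $\xi$ be the measure of the exceptional set. We have $|\varphi(\nu a')|=\sigma(1-\sqrt{a'})\ge\sigma(1-a')/2$. So the left side of (6.3) is at least $A\sigma\nu\xi^2/4$. This gives $\xi^2\le24L/A$, and hence $\xi\le\zeta/2$.

*Step 3: the witness.* Define a flow in $H$ as follows. If $a'$ is not exceptional, assign it the path whose lift is $f(\nu a')$. Otherwise assign it the first of its cheapest paths with respect to $(\ell,\tau)$, in some fixed order of the paths.

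We first check the regrets. The triangular distribution satisfies $\alpha(\nu a')=1-\sigma+\sigma\alpha(a')$. By (6.2), the cost in $G$ of the lift of $P$ to agent $\nu a'$ is therefore
$$\alpha(\nu a')AL+\sigma\big(\alpha(a')\ell(P)+\tau(P)\big)$$
plus an error in $[0,2\omega]$. Since $f$ is a Nash flow, an agent $a'$ who is not exceptional has regret at most $2\omega/\sigma\le\zeta$ in $H$. Exceptional agents have regret zero.

We now check the congestion. Let $x_e$ be the measure of the agents who are not exceptional and use $e$. By (6.1), $x_e\le(1+\gamma)g_e$. On each layer $x$ sums to $1-\xi$ and $g$ sums to $1$, so
$$x_e\ge1-\xi-(1+\gamma)(1-g_e)\ge g_e-\xi-\gamma .$$
The exceptional agents add at most $\xi$ to any edge. The congestion is thus within $\xi+\gamma\le\zeta$ of $g$ on every edge. □

We can now prove the main theorem.

THEOREM 6.1. *Fix $0<\epsilon<1$. Consider planar acyclic single commodity networks whose latencies are nonnegative, convex, strictly increasing and have at most two linear pieces, and whose users have sensitivities with density $2(\alpha-1)$ on $[1,2]$. Under ETH, no algorithm computes $2^{N^{1-\epsilon}}$-optimal tolls for these networks in time $n^{o(\log n)}N^{O(1)}$. Unless* FPT = W[1]*, no algorithm computes them in polynomial time.*

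*Proof.* Suppose there is such an algorithm. Given $\Gamma$ and $k$, construct $H$ by Theorem 4.1 and run the procedure of Theorem 5.1 for the triangular distribution. The graph underlying $G$ depends only on $H$, and its size is $n=2^{O(k)}q^{O(1)}$.

For each requested point $g$, build the instance $G$ with $R=2^{n^c}$, where $c$ is a large integer constant. Every number in this instance has $O(n^c)$ bits, once $c$ exceeds the degree of the polynomial bounding the lengths of the requested points. So $N\le n^{c+2}$ for large $n$. Choose $c$ so that also $(c+2)(1-\epsilon)\le c$. The algorithm then returns $R$-optimal tolls, and Lemma 6.1 converts them into the required calibration.

A polynomial time algorithm would thus decide the clique problem in time $2^{O(k)}q^{O(1)}$. When $q\le k3^k$ we have $n=2^{\Theta(k)}$, so an algorithm with running time $n^{o(\log n)}N^{O(1)}$ would decide it in time $2^{o(k^2)}$. Both statements follow from Fact 2.4. □

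Together with Theorem 3.1, this shows that under ETH the complexity is $n^{\Theta(\log n)}$, up to factors polynomial in $N$, for every approximation ratio between $1+2^{-N}$ and $2^{N^{1-\epsilon}}$. The range cannot be extended to all ratios $2^{O(N)}$, since every flow has average latency between $a_{\min}/m$ and $m\,l_{\max}$.

The triangular distribution matters in Lemma 6.1 because its lowest $\sigma^2$ fraction of agents spans a range $\sigma$ of sensitivities, which is much larger than the delays permitted on the outer edges. The uniform distribution does not have this property, and for it we prove only Corollary 5.1.

## References

[1] J. M. Aguirre, A. J. Kleywegt, and R. D. C. Monteiro. Bicriteria traffic assignment. arXiv:2611.32682, 2026.

[2] M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] U. Bhaskar, K. Ligett, L. J. Schulman, and C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. In *FOCS*, 2014. arXiv:1408.1429.

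[4] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 12:258–268, 1968.

[5] P. N. Brown and J. R. Marden. Optimal mechanisms for robust coordination in congestion games. *IEEE Trans. Automatic Control*, 63(8), 2018.

[6] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[7] R. Cole, Y. Dodis, and T. Roughgarden. Pricing network edges for heterogeneous selfish users. In *STOC*, pages 521–530, 2003.

[8] R. B. Dial. Network-optimized road pricing: Part I: A parable and a model. *Operations Research*, 47(1):54–64, 1999.

[9] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[10] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23(4):619–635, 1976.

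[11] L. Fleischer, K. Jain, and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In *FOCS*, 2004.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[16] G. Karakostas and S. G. Kolliopoulos. Edge pricing of multicommodity networks for heterogeneous selfish users. In *FOCS*, 2004.

[17] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. and Math. Phys.*, 20(5):223–228, 1980.

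[18] P. Marcotte and D. L. Zhu. Existence and computation of optimal tolls in multiclass network equilibrium problems. *Operations Research Letters*, 37(3):211–214, 2009.

[19] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 63(2):253–267, 2001.

[20] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

[21] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 55(3), 2008.

[22] D. Schmeidler. Equilibrium points of nonatomic games. *J. Statistical Physics*, 7(4):295–300, 1973.

[23] H. Yang and H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B*, 38(1):1–15, 2004.
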